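# Explicit model predictive control: The active sets bound the geometry

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explicit MPC; Multi-parametric programming; Output-sensitive algorithms; Upper bound theorem

## Abstract

An explicit model predictive controller can be described by the $N$ optimal active sets of a strictly convex multi-parametric quadratic program, or by the faces of its critical regions. We show that the first description bounds the second. Without any constraint qualification or non-degeneracy assumption, every critical region has at most $N$ faces of all dimensions together. Here $N$ includes the active sets which are optimal only on lower-dimensional sets. For rational data, the complete solution can therefore be computed in time polynomial in $N$ and the input size. If the active constraints are linearly independent on an open convex set of parameters, we find the exact maximum number of faces of each codimension in a partition with $R$ regions, the number of parameters being unrestricted. In particular, a region has at most $\log_2R$ neighbours on average, and three parameters suffice to attain this. Finally, for a problem in general position with $m$ constraints, given in complementarity form with one known solution, pivoting alone yields the whole solution graph in $O(m^3N^{1.272})$ arithmetic operations. No linear program is solved.

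## 1. Introduction

Explicit model predictive control (MPC) moves the optimization of a constrained linear controller offline. The control problem is written as a multi-parametric quadratic program (mp-QP), whose optimizer is affine on each of finitely many polyhedra, the critical regions (Bemporad, Morari, Dua, & Pistikopoulos, 2002). Geometrical algorithms find these regions by crossing facets (Tøndel, Johansen, & Bemporad, 2003). Combinatorial algorithms search through candidate active sets (Gupta, Bhartiya, & Nataraj, 2011). Oberdieck, Diangelakis, and Pistikopoulos (2017) linked the two by arranging the optimal active sets in a connected graph. This idea was developed further by Ahmadi-Moshkenani, Johansen, and Olaru (2018) and by Arnström and Axehill (2024).

Connectedness ensures that a search finds the whole solution, but it does not bound the cost of the search. A polyhedron with few facets may have exponentially many faces. In a degenerate problem a region is only available as a projection, so even its facets are hard to obtain. Moreover, the graph algorithms solve an auxiliary optimization problem at every step.

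In this paper we show that the optimal active sets limit the entire geometry of a strictly convex mp-QP. Let $N$ be their number, including those which are optimal only on lower-dimensional sets, and let $R$ be the number of full-dimensional regions.

1. **Arbitrary problems.** Every critical region has at most $N$ faces, and this is sharp (Theorem 4). For rational data, all optimal active sets, their control laws and all faces of their regions can be computed in time polynomial in $N$ and the input size (Theorem 8).
2. **Linearly independent active constraints.** On an open convex set where this condition holds, the number of faces of each codimension satisfies a bound in $R$ alone, which is attained for every $R$ (Theorem 10). There are at most $\frac12R\log_2R$ shared facets and at most $R^{\log_23}$ faces in total. Weakly active constraints are allowed.
3. **Problems in general position.** From one known solution, the solution graph can be computed by pivoting, with $O(m^3N^{\gamma})$ arithmetic operations, where $\gamma=\log_2(1+\sqrt2)<1.272$ (Theorem 15). The algorithm visits the vertices of the primal–dual solution set, and $\gamma$ is the optimal exponent for their number (Theorems 14 and 18).

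Several ingredients are classical. The change of parameter in Section 2.2 is that of Minty (1962), and the resulting subdivision is a section of the normal manifold of Robinson (1992). The extremal function in Section 4 is the one known for subcubes of a hypercube (Bollobás & Radcliffe, 1995; Graham, 1970; Hart, 1976). The vertex count refines an argument of Seidel (1995), and the extremal examples adapt the neighborly cubical polytopes of Joswig and Ziegler (2000) and Sanyal and Ziegler (2010).

### 1.1. Nomenclature

We write $[m]=\{1,\dots,m\}$, and logarithms are to base 2. Faces are nonempty unless stated otherwise, and a polyhedron is a face of itself. The relative interior is denoted by $\operatorname{relint}$. For polynomials, $f\preceq g$ means that no coefficient of $f$ exceeds the corresponding coefficient of $g$.

## 2. Theoretical background

### 2.1. From MPC to a complementarity problem

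Eliminating the predicted states from a linear-quadratic MPC problem gives

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+(H\theta+c)^Tx\quad\text{s.t.}\quad Ax\le b+F\theta, \tag{1}
$$

with $Q$ symmetric positive definite, $m$ constraints and parameter $\theta\in\mathbb R^q$, $q\ge1$. The set $\Theta_f$ of feasible parameters is assumed nonempty.

**Remark 1.** A polyhedral parameter set $\Theta$ is included in (1) through rows with $A_i=0$. It need not be bounded.

Put $M=AQ^{-1}A^T$, $W=F+AQ^{-1}H$ and $d=b+AQ^{-1}c$. With multipliers $\lambda$ and slacks $w$, the optimality conditions are $x=-Q^{-1}(A^T\lambda+H\theta+c)$ and

$$
w=M\lambda+W\theta+d,\qquad \lambda\ge0,\quad w\ge0,\quad \lambda^Tw=0. \tag{2}
$$

Let $K$ be the set of solutions $(\theta,\lambda,w)$ of (2). For $\theta\in\Theta_f$ the slack $w(\theta)$ is unique, although $\lambda$ need not be.

**Definition 2** (*Active sets and critical regions*)**.** An *optimal active set* is a set $I=\{i:w_i(\theta)=0\}$ with $\theta\in\Theta_f$. Their number is $N$. For such a set, let

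$$
K_I=\{(\theta,\lambda,w)\in K:\ w_i=0\ (i\in I),\ \ \lambda_i=0\ (i\notin I)\}.
$$

The *critical region* $CR_I$ is the projection of the polyhedron $K_I$ onto the $\theta$-space.

The optimizer and the slacks are affine on $CR_I$. The linear independence constraint qualification (LICQ) holds at $\theta$ if the active rows of $A$ are linearly independent.

### 2.2. The lifted partition

Critical regions need not meet facet to facet (Spjøtvold, Kerrigan, Jones, Tøndel, & Johansen, 2006). A change of parameter removes this difficulty. Equip $\mathbb R^n\times\mathbb R^q$ with the inner product $\langle(\xi,\theta),(\xi',\theta')\rangle=\xi^TQ\xi'+\theta^T\theta'$, and let

$$
P=\{(\xi,\theta):A\xi-W\theta\le d\}.
$$

For $\eta\in\mathbb R^q$, let $y(\eta)$ be the point of $P$ nearest to $(0,\eta)$, and put $r(\eta)=(0,\eta)-y(\eta)$. The optimality conditions of this projection are (2) together with

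$$
\xi=-Q^{-1}A^T\lambda,\qquad \eta=\theta-W^T\lambda. \tag{3}
$$

Hence the optimal active sets of (1) are exactly the sets of constraints which are tight at the points $y(\eta)$.

For an optimal active set $I$, let $P_I$ be the face of $P$ on which $I$ is tight, and let $C_I$ be its norm cone, that is, the cone of outer normals of $P$ along $P_I$. The image of $K_I$ under (3) is the *lifted region*

$$
D_I=\{\eta:\ y(\eta)\in P_I,\ r(\eta)\in C_I\}.
$$

**Lemma 3** (*Lifted partition*)**.** *The polyhedra $D_I$ cover $\mathbb R^q$. The maps $y$ and $r$ are affine on $D_I$, the active set is $I$ on $\operatorname{relint}D_I$, and $CR_I$ is an affine image of $D_I$. Each intersection $D_I\cap D_J$ is empty or a face of $D_I$.*

**Proof.** Every $\eta$ lies in the lifted region of its own active set. On $D_I$, the map $y$ is the orthogonal projection onto the affine hull of $P_I$, and its $\theta$-component maps $D_I$ onto $CR_I$. A slack outside $I$ is affine, nonnegative and not identically zero on $D_I$, so it is positive on the relative interior.

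Finally, $P_I\cap P_J$ is empty or a face of $P_I$, and $C_I\cap C_J$ is a face of $C_I$. The set $D_I\cap D_J$ is the intersection of their preimages under affine maps on $D_I$. ∎

### 2.3. Existing complexity guarantees

The closest earlier guarantee is that of Columbano, Fukuda, and Jones (2009). Their algorithm applies to the wider class of sufficient complementarity problems and, in general position, solves polynomially many linear programs per region. For degenerate problems, their bound refers to a perturbed problem, whose solution may be larger.

The algorithm of Arnström and Axehill (2024) is complete under degeneracy, but it lists every linearly independent index set with a nonempty region. For $\min\frac12\|x\|^2$ subject to $x_i\ge\theta$, $i\in[m]$, there are $2^m$ such sets, whereas $N=2$.

Vertices were used to compute explicit controllers by Mönnigmann and Jost (2012). Bounds on faces in terms of regions are known for hyperplane arrangements (Fukuda, Saito, Tamura, & Tokuyama, 1991), which correspond to a positive diagonal $M$ in (2).

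## 3. The faces of a critical region

In this section nothing is assumed beyond Section 2.1.

### 3.1. Every face is cut out by one active set

**Theorem 4** (*Faces of a critical region*)**.** *For every optimal active set $I$ and every face $\sigma$ of $D_I$, there is an optimal active set $J$ with $\sigma=D_I\cap D_J$. Consequently, $D_I$ and $CR_I$ each have at most $N$ faces.*

**Proof.** We construct a monotone map which vanishes exactly on $D_I$, and use it to find an active set opposite to $I$ across $\sigma$.

*Step 1: the monotone map.* Fix $p\in P_I$. Let $\Pi$ be the orthogonal projector onto the direction space of $P_I$, and let $\Pi^\perp$ be the complementary projector. Define $\Gamma(\eta)\in\mathbb R^q$ as the $\theta$-component of

$$
\Pi r(\eta)+\Pi^\perp(y(\eta)-p).
$$

This map is Lipschitz, and it is affine on every lifted region. Write $\Delta$ for the difference between values at $\eta'$ and $\eta$. Since $\Delta y+\Delta r=(0,\Delta\eta)$,

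$$
\Delta\Gamma^T\Delta\eta=\langle\Pi\Delta r+\Pi^\perp\Delta y,\ \Delta y+\Delta r\rangle
=\|\Pi\Delta r\|^2+\|\Pi^\perp\Delta y\|^2+\kappa(\eta,\eta'), \tag{4}
$$

where $\kappa(\eta,\eta')=\langle\Delta r,\Delta y\rangle$. As $r$ is an outer normal of $P$ at $y$, we have $\kappa\ge0$. Thus $\Gamma$ is monotone. Also, $\kappa(\eta,\eta')=0$ whenever $\eta$ and $\eta'$ lie in a common lifted region.

The vectors $\Pi r(\eta)$ and $\Pi^\perp(y(\eta)-p)$ both vanish if and only if $\eta\in D_I$. For $\eta\in D_I$, equation (4) therefore reads

$$
\Gamma(\eta')^T(\eta'-\eta)=\|\Pi r(\eta')\|^2+\|\Pi^\perp(y(\eta')-p)\|^2+\kappa(\eta,\eta'). \tag{5}
$$

It follows that $\Gamma^{-1}(0)=D_I$.

*Step 2: localization.* Fix $\eta_0\in\operatorname{relint}\sigma$. Let $\mathcal T$ be the tangent cone of $D_I$ at $\eta_0$, with polar $\mathcal T^\circ$. Choose a ball around $\eta_0$ so small that every lifted region which meets it contains $\eta_0$.

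Then $\Gamma$ is affine along each radius of the ball. Hence $h\mapsto\Gamma(\eta_0+h)$ extends from the ball to a positively homogeneous map $G$ on $\mathbb R^q$. By scaling, $G$ is Lipschitz and monotone, and $G^{-1}(0)=\mathcal T$.

If $\eta_0+h$ lies in the ball, then $\kappa(\eta_0,\eta_0+h)=0$. Subtracting two instances of (5) gives

$$
G(h)^T(\eta-\eta_0)=-\kappa(\eta,\eta_0+h)\qquad(\eta\in D_I). \tag{6}
$$

In particular, all values of $G$ lie in $\mathcal T^\circ$.

*Step 3: some value lies in $\operatorname{relint}\mathcal T^\circ$.* Take $\nu\in\operatorname{relint}\mathcal T^\circ$. For $t>0$, the map $h\mapsto G(h)+th$ is Lipschitz and strongly monotone, hence onto. Let $G(h_t)+th_t=\nu$ and $g_t=th_t$.

Monotonicity and $G(0)=0$ give $\|g_t\|^2\le\nu^Tg_t$, so $g_t$ is bounded. Homogeneity gives $G(g_t)=t(\nu-g_t)$, which tends to zero with $t$. Any cluster point $g$ thus lies in $\mathcal T$ and satisfies $\|g\|^2\le\nu^Tg\le0$.

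Consequently $g_t\to0$ and $G(h_t)\to\nu$. Since $G(h_t)\in\mathcal T^\circ$, it lies in $\operatorname{relint}\mathcal T^\circ$ for small $t$.

*Step 4: the opposite active set.* After rescaling, we have $h$ with $\eta_0+h$ in the ball and $G(h)\in\operatorname{relint}\mathcal T^\circ$. The left side of (6) then vanishes on $D_I$ exactly at the points of $\sigma$.

Let $J$ be the active set at $\eta_0+h$. The right side of (6) vanishes on $D_I\cap D_J$, so $D_I\cap D_J\subseteq\sigma$. Conversely, $D_I\cap D_J$ is a face of $D_I$ containing $\eta_0$, so it contains $\sigma$.

Distinct faces give distinct sets $J$. Distinct faces of $CR_I$ have distinct preimages in $D_I$, and these are faces. ∎

**Corollary 5** (*The two descriptions have comparable size*)**.** *Suppose that $\Theta_f$ is full-dimensional. Let $\Phi$ be the sum of the numbers of faces of the $R$ full-dimensional critical regions. Then*

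$$
N\le\Phi\le RN\le N^2.
$$

**Proof.** These regions cover $\Theta_f$, and the active set is constant on the relative interior of each of their faces. This gives $N\le\Phi$. The rest follows from Theorem 4. ∎

**Remark 6.** Both upper bounds are equalities for $\min\frac12\|x\|^2$ subject to $x\ge\theta$, with $x,\theta\in\mathbb R^q$. Its $2^q$ regions are orthants, each with $2^q$ faces.

In Theorem 4, $N$ cannot be replaced by a polynomial in $R$. The scalar problem $\min\frac12x^2$ subject to $x\ge\theta_i$, $i\in[q]$, has $R=q+1$ full-dimensional regions, each with $N=2^q$ faces.

### 3.2. An output-polynomial algorithm

We use the gift-wrapping method of Chand and Kapur (1970) and Swart (1985), in a form suited to projections.

**Lemma 7** (*Faces of a projection*)**.** *Let $D$ be a linear image of a nonempty polyhedron $\{v:Bv\le\beta\}$, with all data rational. If $D$ has $f$ faces, they can be listed in time polynomial in $f$ and the input size. Each face comes with its affine hull and a relative interior point, both of size polynomial in the input size.*

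**Proof.** Pass to the corresponding image of the cone $\{(v,t):Bv\le t\beta,\ t\ge0\}$, retaining the coordinate $t$. Its faces correspond to those of $D$ and those of the recession cone of $D$. Each of the latter is the recession cone of a face of $D$, so there are at most $2f$ faces.

Store a face $\sigma$ by the inequalities which are tight on its preimage. Linear programming then gives its span and a point $p\in\operatorname{relint}\sigma$, of polynomial size. If $\tau$ is a face of $\sigma$, or $\tau=\{0\}$, consider

$$
\Lambda=\{u\in\operatorname{span}\sigma:\ u^Tv\ge0\text{ on }\sigma,\ \ u^Tv=0\text{ on }\tau,\ \ u^Tp=1\}.
$$

This is a possibly empty polytope, whose vertices are the normals of the facets of $\sigma$ containing $\tau$. By Farkas' lemma it is a projection of a polyhedron of polynomial size. Its lexicographically smallest and largest points can therefore be computed in polynomial time.

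For $\tau=\{0\}$ this yields one facet of $\sigma$, if there is one. If $\tau$ has codimension two in $\sigma$, then $\Lambda$ is a segment, and we obtain both facets through $\tau$. The facets of a cone are connected through its faces of codimension two. We thus find all facets of $\sigma$ by starting from one, computing its facets recursively, and crossing each of them. Storing the result for every face leaves $O(f^3)$ crossings. ∎

**Algorithm 1.**

1. Compute $y(\eta)$ at $\eta=(j,j^2,\dots,j^q)$ for $j=1,2,\dots$, until the active set $I$ has $\dim D_I=q$.
2. For each full-dimensional $D_I$ found, list its faces and record the active set at a relative interior point of each.
3. For each facet of $D_I$, take a relative interior point $\eta_0$ and an outer normal $\nu$. Compute the active set $J$ at $\eta_0+2^{-j}\nu$ for $j=0,1,\dots$, until $\dim D_J=q$ and $\eta_0\in D_J$. If $D_J$ is new, apply Steps 2 and 3 to it.
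4. For every recorded set $I$, compute the affine optimizer and list the faces of $CR_I$.

**Theorem 8** (*Output-polynomial solution*)**.** *For every problem (1) with rational data, Algorithm 1 finds all optimal active sets, their affine optimizers and all faces of their critical regions, in time polynomial in $N$ and the input size.*

**Proof.** Linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980; Schrijver, 1986). A lower-dimensional $D_I$ contains at most $q$ points of the curve in Step 1, so that step needs at most $qN+1$ trials. By Theorem 4 and Lemma 7, each listing of faces takes time polynomial in $N$ and the input size.

Consider Step 3. By Lemma 3, exactly one other full-dimensional region $D_J$ contains $\eta_0$. The set $\{t\ge0:\eta_0+t\nu\in D_J\}$ is an interval of positive length. If its right endpoint is finite, it is the value of a linear program of polynomial size. Polynomially many halvings therefore reach the interior of $D_J$.

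The full-dimensional lifted regions subdivide $\mathbb R^q$, so they are connected through facets and all are found. Every $\eta$ lies in the relative interior of one of their faces, on which the active set is constant. Hence Step 2 records every optimal active set. Its optimizer is obtained from the equality-constrained problem by linear algebra. ∎

## 4. An upper bound theorem under LICQ

In this section $\Omega\subseteq\mathbb R^q$ is nonempty, open and convex, and we assume:

**(U)** For every $\theta\in\Omega$, system (2) has exactly one solution $(\lambda,w)$.

This holds if $\Omega\subseteq\Theta_f$ and LICQ holds on $\Omega$. It covers every strictly convex MPC problem whose only constraints are input bounds with $u_{\min}<u_{\max}$. State constraints may be added if each is softened by its own quadratically penalized free variable. No other property of $M$ is used below.

A *cell* is a nonempty set of the form $\{\theta\in\Omega:\operatorname{sign}(\lambda-w)=X\}$, and we identify it with its sign vector $X\in\{+,0,-\}^m$. Write $Y\le X$ if $Y$ arises from $X$ by setting entries to zero. Full-dimensional cells are called *regions*. We need three facts.

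(a) The points of $K$ with a given sign vector form the relative interior of a face of the polyhedron obtained from (2) by dropping $\lambda^Tw=0$. By (U), the projection onto $\theta$ is injective on each such face whose image meets $\Omega$. Thus $\lambda-w$ is affine on the closure of each cell in $\Omega$, and the cells $Y\le X$ correspond to the faces of $X$ which meet $\Omega$.

(b) The closures of the regions cover the open set $\Omega$. Hence the regions are the maximal sign vectors, and every other cell lies in the closures of at least two regions.

(c) Two distinct regions have opposite nonzero signs in some coordinate. Otherwise the midpoint of two corresponding solutions of (2) would be a solution with $\theta\in\Omega$, whose sign vector lies above both.

Let $R$ be the number of regions, and let $f_k$ be the number of cells of codimension $k$. Denote by $\omega(j)$ the number of ones in the binary expansion of $j$, and put

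$$
T_R(t)=\sum_{j=0}^{R-1}(1+t)^{\omega(j)}.
$$

The next lemma goes back to Graham (1970). We include a proof for completeness.

**Lemma 9** (*Binary weights*)**.** *For integers $0\le\alpha\le\beta$, we have $T_\beta+(1+t)T_\alpha\preceq T_{\alpha+\beta}$. Moreover, $T_R(t)\le R^{\log(2+t)}$ for $t\ge0$.*

**Proof.** Put $u=1+t$. Separating even and odd $j$ gives

$$
T_R=T_{\lceil R/2\rceil}+uT_{\lfloor R/2\rfloor}. \tag{7}
$$

We use induction on $\alpha+\beta$. The cases $\alpha=0$ and $\alpha=\beta$ are immediate. Otherwise let $\alpha_0=\lceil\alpha/2\rceil$ and $\alpha_1=\lfloor\alpha/2\rfloor$, and define $\beta_0,\beta_1$ likewise. Then $\alpha_1\le\alpha_0\le\beta_1\le\beta_0$, and

$$
T_\beta+uT_\alpha=(T_{\beta_0}+uT_{\alpha_0})+u(T_{\beta_1}+uT_{\alpha_1}).
$$

Unless $\alpha$ and $\beta$ are both odd, induction and (7) give the claim. If both are odd, interchange $T_{\alpha_0}$ and $T_{\alpha_1}$. This adds $(u^2-u)(T_{\alpha_0}-T_{\alpha_1})\succeq0$, and induction bounds the result by $(1+u)T_{(\alpha+\beta)/2}=T_{\alpha+\beta}$.

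For $e=\log(2+t)\ge1$, the function $(1+z)^e-z^e$ is nondecreasing and equals $u$ at $z=1$. Hence $\beta^e+u\alpha^e\le(\alpha+\beta)^e$. The second claim follows from (7) by induction. ∎

**Theorem 10** (*Upper bound theorem*)**.** *Under (U),*

$$
f_k\le\sum_{j=0}^{R-1}\binom{\omega(j)}{k}\qquad\text{for all }k\ge0. \tag{8}
$$

*For every $R\ge1$, there are a problem (1) and a set $\Omega$ on which LICQ holds, with $R$ regions and equality for all $k$.*

**Proof.** Say that a cell *belongs* to a set $S$ of regions if every region above it is in $S$. Let $f_S(t)$ be the sum of $t^{\operatorname{codim}Y}$ over these cells $Y$. We show by induction that $f_S\preceq T_{|S|}$. For $|S|=1$ this follows from (b).

Let $|S|\ge2$. By (c), some coordinate $i$ takes both nonzero signs on $S$. Let $\epsilon$ be the less frequent of the two, breaking ties arbitrarily. Put $S'=\{X\in S:X_i=\epsilon\}$ and $S''=S\setminus S'$, so that $1\le|S'|\le|S''|$.

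Consider a cell $Y$ which belongs to $S$ but to neither $S'$ nor $S''$. Then $Y_i=0$, and $Y\le X$ for some $X\in S'$. The faces of $X$ which contain $Y$ as a facet affinely span $X$. The function $\lambda_i-w_i$ is therefore nonzero on one of them, say $Y'$, and $Y'_i=\epsilon$. This face meets $\Omega$ because $Y$ does.

Every region above $Y'$ is above $Y$ and has sign $\epsilon$ in coordinate $i$. Thus $Y'$ belongs to $S'$. Moreover, $Y'$ determines $Y$ as its only facet on which $\lambda_i-w_i$ vanishes. The map $Y\mapsto Y'$ is therefore injective and lowers the codimension by one. Hence

$$
f_S\preceq f_{S''}+(1+t)f_{S'}\preceq T_{|S|}
$$

by induction and Lemma 9. Taking all regions gives (8).

For sharpness, take $\min\frac12\|x\|^2$ subject to $x\ge\theta$, with $2^q\ge R$. Here $\lambda-w=\theta$. Write $R-1=\sum_{l=1}^q\epsilon_l2^{l-1}$ with binary digits $\epsilon_l$. For each $i$ with $\epsilon_i=0$, put $B_i=\{i\}\cup\{l>i:\epsilon_l=1\}$. A set $B\subseteq[q]$ satisfies $\sum_{l\in B}2^{l-1}<R$ exactly when it contains no $B_i$.

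Let $\Omega$ be defined by $\sum_{l\in B_i}\theta_l<0$ for all these $i$. A sign vector $X$ occurs in $\Omega$ exactly when $B=\{l:X_l\ne-\}$ contains no $B_i$. Choosing $B$, and then $k$ zero entries within it, gives equality in (8). ∎

**Corollary 11** (*Size of the partition*)**.** *Under (U), the average number of facets of a region which meet $\Omega$ is at most $\log R$. Furthermore,*

$$
\sum_kf_k\le R^{\log3},\qquad f_k\le R\binom{\lfloor\log R\rfloor}{k}.
$$

**Proof.** The second bound of Lemma 9 is an equality at $t=0$. Comparing derivatives there gives $f_1\le\frac12R\log R$, and each facet is shared by two regions. The other claims follow by taking $t=1$ and from $\omega(j)\le\log(j+1)$. ∎

Thus $R\log R$ inequalities describe all regions within $\Omega$, whatever the horizon, the number of constraints and the number of parameters.

## 5. A connected-graph algorithm without linear programs

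### 5.1. The solution graph and its vertices

**Definition 12** (*General position*)**.** Problem (1) is in *general position* if $\operatorname{rank}W=q$ and, at every point of $K$, the following vectors span $\mathbb R^m$: the columns of $W$, the columns of $M$ with $\lambda_i>0$, and the unit vectors with $w_i>0$.

The rank condition is automatic for bounded $\Theta$. Otherwise it can be arranged by removing the kernel of $W$. Since $d$ lies in the span of the listed vectors, the second condition holds for all $b$ outside finitely many hyperplanes. General position does not imply LICQ, so hard state constraints are allowed.

We now also speak of the cells of $K$, defined by the sign vector of $\lambda-w$. A point of $K$ has the *zero set* $Z=\{i:\lambda_i=w_i=0\}$.

**Lemma 13** (*Structure in general position*)**.** *In general position:*

(i) *A cell with zero set $Z$ has dimension $q-|Z|$. Replacing any of its zeros by signs gives another cell.*

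(ii) *The closures of the maximal cells are the $N$ polyhedra $K_I$, and these contain no lines.*

(iii) *The map $\eta=\theta-W^T\lambda$ is a homeomorphism from $K$ onto $\mathbb R^q$.*

**Proof.** A cell is described by $m$ independent equations in $q+m-|Z|$ variables, together with strict inequalities. By the spanning condition, any small complementary nonnegative values of $\lambda_Z,w_Z$ can be compensated by small changes of the other variables. This proves (i).

Replacing all zeros by $+$ preserves the active set, which gives the first part of (ii). Along a line in $K_I$, the nonnegative vectors $\lambda$ and $w$ are constant. Then so is $\theta$, because $\operatorname{rank}W=q$.

Two points of $K$ with the same $\eta$ have the same $y(\eta)$, and hence the same $\theta$ and $w$. The difference $\mu$ of their multipliers satisfies $M\mu=0$ and $W^T\mu=0$, and vanishes where $w>0$. The spanning condition gives $\mu=0$. The map is therefore bijective, and its inverse is affine on each of the closed sets $D_I$. ∎

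The *solution graph* has the optimal active sets as its nodes. Two nodes $I,J$ are adjacent if $\dim(K_I\cap K_J)=q-1$. By Lemma 13 this graph is connected, and adjacent nodes differ in one index. A *vertex* is a zero-dimensional cell of $K$, and $V$ denotes the number of vertices.

In terms of $\eta$, system (2) becomes $w=(M+WW^T)\lambda+W\eta+d$. By Lemma 13(iii), this system satisfies (U) on $\mathbb R^q$. Theorem 10 therefore applies to the cells of $K$, with $R$ replaced by $N$.

**Theorem 14** (*Number of vertices*)**.** *In general position, with $\gamma=\log(1+\sqrt2)$,*

$$
V\le N^\gamma\qquad\text{and}\qquad V\le2N\sum_{k=0}^{\lfloor(q-1)/2\rfloor}\binom{\lfloor\log N\rfloor}{k}.
$$

**Proof.** Choose a linear function $g$ of $\eta$ which is not constant on any one-dimensional cell. At a vertex $v$, each of the $q$ indices $i\in Z$ gives two directions, obtained by increasing $\lambda_i$ or $w_i$. Let $n_+$, $n_-$ and $n_0$ count the indices for which $g$ increases in both directions, in neither, and in exactly one.

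A cell at $v$ is specified by choosing at most one direction for each index. Its codimension is the number of unused indices. The vertex minimizes $g$ on the closed cell exactly when all chosen directions are increasing. A closed cell has at most one minimizer and one maximizer. Hence, for $t>0$,

$$
\sum_v(t+1)^{n_0}\left[(t+2)^{n_+}t^{n_-}+t^{n_+}(t+2)^{n_-}\right]\le2\sum_kf_kt^k\le2N^{\log(2+t)}.
$$

Take $t=\sqrt2-1$, so that $t(t+2)=1$. The two terms in brackets have product one, so their sum is at least two. This gives $V\le N^\gamma$.

For the second bound we show that $n_0\ge1$. Near $v$, use the coordinates $s_i=\lambda_i-w_i$, $i\in Z$. By Lemma 13(iii), the map $s\mapsto\eta-\eta(v)$ extends to a positively homogeneous homeomorphism of $\mathbb R^q$. The set $\{s:g>g(v)\}$ is thus homeomorphic to an open half-space, and is contractible.

In these coordinates, $g-g(v)$ is a sum of positively homogeneous functions of the individual $s_i$. If $n_0=0$, shrinking the $n_-$ decreasing coordinates to zero deformation retracts this set onto $\mathbb R^{n_+}\setminus\{0\}$. The latter is empty or has the homotopy type of a sphere, a contradiction.

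Therefore $\min(n_+,n_-)\le\lfloor(q-1)/2\rfloor$. The vertex minimizes $g$ on a cell of codimension $n_-$ and maximizes it on one of codimension $n_+$. Corollary 11 now gives the claim. ∎

### 5.2. The solution algorithm

The algorithm moves between vertices by complementary pivots, in the tradition of Lemke (1965). As in Avis and Fukuda (1992), each object is reported at one distinguished vertex. At a vertex, the $m$ vectors of Definition 12 form a nonsingular *basis matrix*.

**Algorithm 2.** The input consists of $M$, $W$, $d$ and one point of $K$.

1. While the current cell has positive dimension, move along a line in it until a further component of $(\lambda,w)$ vanishes. Put the resulting vertex in a queue.
2. Remove a vertex from the queue and invert its basis matrix. For each $i\in Z$, compute the two directions obtained by increasing $\lambda_i$ or $w_i$.
3. Perform a ratio test in each direction. If the step is finite and its endpoint is new, put the endpoint in the queue.
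4. Call a direction *positive* if its $(\lambda,w)$-component is lexicographically positive. Report the cells of codimension zero or one at this vertex which use only positive directions. Return to Step 2 unless the queue is empty.

**Theorem 15** (*Solution by pivoting*)**.** *In general position, Algorithm 2 reports every node and every edge of the solution graph exactly once. It uses $O(m^3N^\gamma)$ arithmetic operations and comparisons, independently of the numerical values of the data. For fixed $q$, it uses $O\big(m^3N(\log N)^{\lfloor(q-1)/2\rfloor}\big)$ operations.*

**Proof.** No cell contains a line, so Step 1 reaches a vertex in at most $q$ moves. The directions can be maintained by one elimination followed by pivots, at a total cost of $O(m^3)$.

The vertices and bounded one-dimensional faces of each pointed polyhedron $K_I$ form a connected graph. Adjacent polyhedra share a pointed facet, and hence a vertex. Since the solution graph is connected, Steps 2 and 3 reach every vertex.

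On each closed cell, the nonnegative vector $(\lambda,w)$ has a lexicographic minimum. The minimizer is unique, because $(\lambda,w)$ determines $\theta$. It is the only vertex of the cell at which all directions of the cell are positive. Step 4 therefore reports each node and edge once.

As $q\le m$, each vertex costs $O(m^3)$ operations, including the look-ups in a prefix tree of sign vectors. Each of the at most $N+mN/2$ reports costs $O(m)$. The total is $O(m^3(V+N))$, and Theorem 14 applies. ∎

The controller follows by linear algebra. If $M_{II}$ is nonsingular, then $\lambda_I=-M_{II}^{-1}(W_I\theta+d_I)$, and $K_I$ projects bijectively onto a full-dimensional region. The edges at $I$ identify its facets, so no redundancy removal is needed.

If $M_{II}$ is singular, take $\mu\ne0$ supported on $I$ with $M\mu=0$. General position gives $W^T\mu\ne0$, and $CR_I$ lies in the hyperplane $\mu^T(W\theta+d)=0$. Such a node serves the search but is not stored in the controller.

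**Remark 16.** For a regulator with $c=0$ and $b>0$, the point $(\theta,\lambda,w)=(0,0,b)$ is a valid input.

Suppose that the problem is in general position and that the active rows other than those of $\Theta$ are always independent. Then $N=R$ for $\Theta=\mathbb R^q$, and $N\le3^qR$ if $\Theta$ is a box. Indeed, the multipliers of the rows of $\Theta$ can be set to zero, after which Lemma 13(i) releases these rows. Every optimal active set is thus determined by a full-dimensional region and a face of $\Theta$.

**Remark 17.** Removing general position from Theorem 15 would settle the ninth problem of Smale (1998). The problem $\min\frac12\|x\|^2$ subject to $Ax\le\theta b$ and $\theta\ge0$ has a known solution at the origin. It has $N=2$ if $Ax\le b$ is feasible, and $N=1$ otherwise. Linear feasibility would then be decidable with a number of arithmetic operations polynomial in the dimensions.

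## 6. Extremal examples

The example in Theorem 10 uses about $\log R$ parameters. We now show that few parameters already attain the bounds in low codimension, and that Theorem 14 has the right order of growth.

**Theorem 18** (*Extremal problems*)**.** *Let $\ell\ge1$, $q=2\ell+1$ and $m\ge q$. There is a problem (1) in general position, with $\Theta_f=\mathbb R^q$ and LICQ everywhere, such that $N=R=2^m$ and*

$$
f_k=\binom mk2^{m-k}\quad(k\le\ell),\qquad V\ge\binom{m-1-\ell}{\ell}2^{m-q}.
$$

*For $q=3$, its solution graph is the entire $m$-dimensional hypercube.*

**Proof.** For $\varepsilon>0$, define $s\in\mathbb R^m$ by $s_k=\theta_k$ for $k\le q$, and by

$$
\varepsilon s_k=\sum_{i=0}^{2\ell}(-1)^i\binom{2\ell}{i}|s_{k-1-i}|-(2\ell)!\qquad(q<k\le m). \tag{9}
$$

Call $Z\subseteq[m]$ *admissible* if some monic polynomial $p$ of degree $2\ell$ vanishes on $Z\setminus\{m\}$ and is positive on the rest of $[m-1]$. Products of squares show that every set with at most $\ell$ elements is admissible. Products of factors $(z-i)(z-i-1)$ show the same for the union of $\{m\}$ with $\ell$ disjoint pairs $\{i,i+1\}\subseteq[m-1]$. There are $\binom{m-1-\ell}{\ell}$ sets of this second kind, each with $q$ elements.

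Let $X$ be a sign vector with admissible zero set $Z$. Substituting $s_k=X_ku_k$ and $|s_k|=u_k$ in (9), and adding $u_Z=0$, gives a linear system in $u$. At $\varepsilon=0$ it has a solution which is positive outside $Z$: take $u_k=p(k)$ for $k<m$, and take $u_m$ equal to zero or one as required.

At $\varepsilon=0$ the system also has full row rank. The difference equations are triangular. Their homogeneous solutions are the values on $[m-1]$ of polynomials of degree below $2\ell$, with $u_m$ free. These can take arbitrary values on $Z$, since $|Z\setminus\{m\}|\le2\ell$. Full rank and positivity persist for small $\varepsilon>0$. We fix one $\varepsilon$ which works for all these $X$.

The equations for $s$ have the form $s=U|s|+B\theta+\beta$, with $U$ strictly lower triangular and $\operatorname{rank}B=q$. Splitting $s=\lambda-w$ into its positive and negative parts gives

$$
w=M_0\lambda+W_0\theta+d_0,\qquad M_0=(\mathrm{Id}+U)^{-1}(\mathrm{Id}-U).
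$$

Here $M_0$ is unit lower triangular and $\operatorname{rank}W_0=q$. By the full row rank just established, all the sign vectors $X$ persist under small changes of $M_0$ and $d_0$.

It remains to make the matrix symmetric. Let $M_\delta$ agree with $M_0$ on and below the diagonal, and put $(M_\delta)_{jk}=\delta^{k-j}(M_0)_{kj}$ for $j<k$. With $E=\operatorname{diag}(\delta,\dots,\delta^m)$, the matrix $S=EM_\delta$ is symmetric. As $\delta\downarrow0$, we have $M_\delta\to M_0$ and $E^{-1/2}SE^{-1/2}\to\mathrm{Id}$. For small $\delta$, the problem

$$
\min_x\ \tfrac12x^TS^{-1}x\quad\text{s.t.}\quad x\le E(d_0+W_0\theta)
$$

is therefore strictly convex, always feasible, and satisfies LICQ. Its slack is $E(M_\delta\lambda+W_0\theta+d_0)$, so all the sign vectors $X$ occur. A small change of $d_0$ gives general position, and the counts follow from Lemma 13(i). ∎

For $q=3$, every region has exactly $\log R$ neighbours. For fixed odd $q\ge3$, the number of vertices has the order $N(\log N)^{\lfloor(q-1)/2\rfloor}$ allowed by Theorem 14. Even $q\ge4$ is covered by adding one decoupled variable, constraint and parameter.

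Finally, $\sum_{\ell\ge0}\binom{m-1-\ell}{\ell}2^{m-1-2\ell}$, taken over $2\ell<m$, is the $m$th Pell number. It has order $(1+\sqrt2)^m=N^\gamma$, and the term $\ell=0$ is negligible. Some $\ell\ge1$ therefore gives at least a constant times $N^\gamma/\log N$ vertices. The exponent $\gamma$ in Theorem 14 cannot be lowered.

## 7. Concluding remarks

For strictly convex mp-QP problems, the number of optimal active sets bounds the number of faces of every critical region, however degenerate the problem is. This gives an algorithm which is polynomial in that number and the input size. Under LICQ the bounds take a sharp form in terms of the full-dimensional regions alone. In general position they allow a connected-graph search which, once started, needs only pivots.

These results bound the work in terms of the solution, which may itself be exponentially large. Multi-parametric linear programs are not covered, and the algorithms have been analysed in exact arithmetic but not tested numerically. We do not know whether the lifted partition has at most $N^{\log3}$ distinct faces for every degenerate problem; Theorem 4 gives $N^2$.
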